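# How Much Rotation Symmetry Does Self-Supervised Denoising Need? Sharp Thresholds for Band-Limited Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation priors improve self-supervised denoisers, although real image distributions are not rotation invariant. We ask how much symmetry lets noisy images replace clean ones. We consider bounded, band-limited scenes on an arbitrarily coarse grid. The noise is unknown and may be signal dependent, spatially correlated and different at each pixel. It must be unbiased, sub-exponential, of finite range and analytic in the scene, as Poisson–Gaussian noise is.

Suppose the angular harmonics of the scene distribution are summable against $e^{\omega(|l|)}$, with $\omega$ concave and nondecreasing. If $\sum\omega(l)/l^2=\infty$, the noisy distribution determines the joint distribution of the noisy image and the continuous clean image. This covers every scene distribution after an independent Gaussian camera roll of arbitrarily small spread $s$. We also construct a self-supervised loss which, given a bound on the bandwidth, learns over any finite family of bounded patch denoisers at rate $N^{-1+\eta}$ from $N$ images, for any $\eta>0$, once $s\ge C/\sqrt{\log N}$.

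Both thresholds are sharp when the bandwidth exceeds $\sqrt2\pi$ radians per pixel. If the series converges, the optimal denoiser can be undetermined. If $s\le c/\sqrt{\log N}$, no method has a polynomial worst-case rate.

## 1. Introduction

Every sensor adds noise, and clean references are often unavailable. Self-supervised methods therefore train on noisy data. The standard ways to reproduce the supervised loss require a second noisy copy of each scene [2] or a noise model [3]. Objectives that need neither, such as the blind-spot loss [4, 5], match it only on a constrained set of denoisers.

Liu et al. [1] argue that self-supervised methods depend especially strongly on priors, and they show that rotation equivariant networks improve these methods. They also observe that natural images obey rotation symmetry only in part, which leads them to fuse an equivariant network with an ordinary one. This raises a basic question: how much rotation symmetry does it take to make up for the missing clean data?

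There are two obstacles. The first is the grid. The bounds in [1] assume a smooth input and become small as the mesh size tends to zero, whereas a sensor has a fixed mesh on which the image is aliased and noisy. The second is imperfect symmetry. The theory of learning from symmetry [11–14] assumes exact invariance, and treating asymmetry as a perturbation leaves an error that more data cannot remove. Photographs are mostly upright, so their distribution is far from invariant.

We show that the distribution need not be close to an invariant one. What matters is how smoothly it depends on the rotation angle. For the bounded, band-limited scenes and the noise class of Sec. 3.1.1, our contributions are as follows.

- We prove that quasi-analytic dependence on the angle makes the whole supervised problem identifiable from single noisy images, at any mesh size. This includes the clean image between the pixels. The main tool is a sampling theorem that holds arbitrarily far below the Nyquist rate.
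- We construct a training target that is a fixed linear filter of the noisy image. It uses a bound on the bandwidth and no knowledge of the scene or noise distribution. After any independent Gaussian camera roll, it gives nearly the supervised rate for every finite family of bounded patch denoisers.
- For bandwidths above $\sqrt2\pi$, we prove that quasi-analyticity cannot be weakened, and that the roll needed for a polynomial rate from $N$ images has order exactly $1/\sqrt{\log N}$.

## 2. Related Work and Prior Knowledge

### 2.1. Image Denoising

**Self-supervised losses.** Noise2Noise [2] replaces the clean target by a noisy one with the same conditional mean. We use the same principle and manufacture the target from the input image. Noise2Void [4] and Noise2Self [5] hide the central pixel from the network. UNSURE [6] relaxes this to a constraint on the expected divergence and quantifies the remaining gap to the supervised optimum. Learning to Recorrupt [7] treats unknown noise distributions and also matches the supervised risk over a constraint set. See [8] for a survey.

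**Identification with unknown noise.** Gassiat, Le Corff and Lehéricy [9] identify a light-tailed signal with dependent blocks under additive, signal-independent noise with independent blocks. Their optimal rates for the signal density are logarithmic. We allow signal-dependent noise and also recover values that are never sampled.

### 2.2. Rotation Equivariance

Equivariant imaging [11, 12] uses exact invariance to learn from incomplete measurements. ELIPPS [13] obtains an exact equivalence of risks from invariance under a finite group and a partial second measurement. Scanvic et al. [14] show that rotations and translations cannot restore frequencies removed by the optics. This is consistent with our results, which concern frequencies that reach the sensor and are aliased there. Tan et al. [10] quantify imperfect symmetry of a dataset. They bound the equivariance error of an optimal restoration operator in terms of the symmetry error and the mesh size, but they do not address identification from noisy data.

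Our proofs borrow several classical ideas. Sampling through Bernstein-type inequalities, and obtaining weights by duality, go back to Beurling; see [15]. Functions with finite-dimensional angular dependence have been sampled on polar grids [16]. The sub-pixel offsets produced by a tilted line underlie the slanted-edge method [17]. The condition $\sum\omega(l)/l^2=\infty$ is the classical condition for quasi-analyticity [20].

### 2.3. Prior Knowledge about Band-Limited Functions

Let $\mathcal B_B$ be the space of bounded continuous $F:\mathbb R^2\to\mathbb C$ with Fourier transform supported in $\{|\xi|\le B\}$. We write $\|\cdot\|$ for the supremum norm of a function and the total variation norm of a measure, and $\operatorname{sinc}u=\sin u/u$. The radial function $\operatorname{sinc}|x|$ belongs to $\mathcal B_1$.

A *weight* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive, and $\omega(kt)\le k\omega(t)$ for $k\ge1$. It is *quasi-analytic* if $\sum_{l\ge1}\omega(l)/l^2=\infty$.

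We use the following standard facts.

- **(P1)** (Paley–Wiener–Schwartz) Each $F\in\mathcal B_B$ is entire, with $|F(x+iy)|\le\|F\|e^{B|y|}$.
- **(P2)** (Bernstein [18]) If $b$ has exponential type at most $\sigma$ and is bounded on $\mathbb R$, then $\|b'\|\le\sigma\|b\|$.
- **(P3)** ([18, Ch. 6]) If moreover $b\not\equiv0$, then $\int_{\mathbb R}\log|b(t)|\,(1+t^2)^{-1}dt>-\infty$, and for nonreal $z$,
$$\log|b(z)|\le|\operatorname{Im}z|\Big(\sigma+\frac1\pi\int_{\mathbb R}\frac{\log|b(t)|}{|t-z|^2}\,dt\Big).$$
- **(P4)** (Turán; see [19]) A trigonometric polynomial $p$ of degree at most $L$ satisfies $\|p\|\le(C/|J|)^{2L}\sup_J|p|$ for every arc $J$, with $C$ absolute.
- **(P5)** (Ingham [20]) If $\omega$ is not quasi-analytic, then for all $k,d>0$ there is a radial probability density $h$ on $\mathbb R^2$, supported in $\{|z|\le d\}$, with $|\hat h(y)|\le Ce^{-k\omega(|y|)}$.

Ingham's construction is an infinite convolution of uniform densities on the line. Taking a tensor square and averaging over rotations gives the planar form (P5).

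## 3. Proposed Method

### 3.1. Identification without Invariance

We first describe the model, then state the sampling theorem, and then apply it to the joint distribution. All proofs are in the supplementary material.

#### 3.1.1. Notations and Concepts

**Images.** We take the mesh size as the unit of length, so the grid is $\mathbb Z^2$. A scene is a random $U\in\mathcal B_B$ with $0\le U\le1$. Its law $\mu$ is a Borel measure for the topology of locally uniform convergence. The bandwidth $B$ is arbitrary, and aliasing occurs when $B>\pi$. The clean image is $X=\kappa*U$. Here $\kappa$ is an unknown compactly supported probability measure fixed to the sensor, such as a square pixel aperture.

**Noise.** We observe $Y=(Y_n)_{n\in\mathbb Z^2}$ and write $Y_A$ for its restriction to a finite patch $A$. We assume the following for some $\tau\ge1$ and $r\ge0$.

- **(N1)** $\mathbb E[Y_n\mid U]=X(n)$ and $\mathbb E[e^{|Y_n|/\tau}\mid U]\le2$ for all $n$.
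- **(N2)** Given $U$, the patches $Y_A$ and $Y_{A'}$ are independent whenever $\operatorname{dist}(A,A')>r$.
- **(N3)** For each $A$ there are compactly supported probability measures $\nu_1,\dots,\nu_k$ and an increasing function $\Gamma$ with the following property. For every measurable $f:\mathbb R^A\to[-1,1]$,
$$\mathbb E[f(Y_A)\mid U]=G\Big(\int U\,d\nu_1,\dots,\int U\,d\nu_k\Big)\tag{1}$$
for an entire function $G$ with $|G(z)|\le\Gamma(\max_j|z_j|)$.

Condition (N3) holds whenever $Y_A$ is a measurable function of finitely many conditionally independent Poisson or Gaussian readings of the quantities $\int U\,d\nu_j$, together with independent auxiliary randomness. Indeed, the Poisson probabilities with complex mean $z$ have total modulus at most $e^{2|z|}$. The Gaussian density with complex mean $z$ and fixed variance $\sigma^2>0$ has total modulus at most $e^{|z|^2/2\sigma^2}$. For example, all three conditions hold for Poisson noise plus any independent, centered, uniformly sub-exponential noise of finite range.

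**Angular harmonics.** Let $R_\theta$ be the rotation about the origin and $\pi_\theta F(x)=F(R_{-\theta}x)$. Let $\mu^\theta$ be the law of $\pi_\theta U$. Define
$$F_l(x)=\frac1{2\pi}\int_0^{2\pi}F(R_\theta x)e^{-il\theta}d\theta,\qquad \mu_l=\frac1{2\pi}\int_0^{2\pi}\mu^\theta e^{-il\theta}d\theta,$$
$$\|F\|_\omega=\sum_{l\in\mathbb Z}e^{\omega(|l|)}\|F_l\|,\qquad\|\mu\|_\omega=\sum_{l\in\mathbb Z}e^{\omega(|l|)}\|\mu_l\|.$$
For $\omega(t)=at$ we write $\|\cdot\|_{(a)}$. We say that $F$ has *degree* at most $L$ if $F_l=0$ for $|l|>L$. Exact rotation invariance means that $\mu_l=0$ for all $l\ne0$.

**Gaussian roll.** We say that $\mu$ has a *Gaussian roll of spread $s$* if $U=\pi_\Theta V$, where $V$ is an arbitrary random scene and $\Theta\sim\mathcal N(0,s^2)$ is independent of $V$. The roll multiplies the $l$-th harmonic of the law of $V$ by $e^{-s^2l^2/2}$. Hence
$$\|\mu\|_{(a)}\le\sum_le^{a|l|-s^2l^2/2}\le3e^{(a+1)^2/2s^2}.\tag{2}$$
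Such a law can be far from invariant, since almost all of its images may be upright to within a fraction of a degree.

#### 3.1.2. Sampling below the Nyquist Rate

**Theorem 1.** *Let $B>0$ and $F\in\mathcal B_B$.*

*(a) If $\|F\|_\omega<\infty$ for a quasi-analytic weight $\omega$, and $F$ vanishes at all but finitely many points of $\mathbb Z^2$, then $F\equiv0$.*

*(b) There are $C_1$ and $L_0$, depending only on $B$, such that if $L\ge L_0$ and $F$ has degree at most $L$, then*
$$\|F\|\le e^{C_1L}\sup_{n\in\mathbb Z^2,\ |n|>L}|F(n)|.$$

Far from the origin, a function of low degree varies slowly along circles. In a suitable sector, short arcs of these circles pass arbitrarily close to grid points, so the grid acts as a fine one. Complex analysis then carries the information back to the origin.

#### 3.1.3. Analysis of the Complete Distribution

An individual scene need not satisfy the hypotheses of Theorem 1. We apply it instead to correlations such as $x\mapsto\mathbb E[X(x)f(Y_A)]$, which inherit their angular regularity from $\mu$.

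**Theorem 2.** *Let $\omega$ be quasi-analytic. Consider two models satisfying (N1)–(N3) whose scene laws have finite $\|\cdot\|_\omega$. Their bandwidths, apertures and noise mechanisms may differ. If they give the same law of $Y$, then they give the same joint law of $\big((X(x))_{x\in\mathbb R^2},Y\big)$.*

The noisy distribution thus determines the full posterior of the clean image. It therefore determines the supervised risk of every denoiser and every upsampler, under any loss.

### 3.2. Proposed Self-Supervised Target

Fix a finite patch $A$ and a point $x_0\in\mathbb R^2$. The task is denoising if $x_0\in A$, and joint denoising and upsampling if $x_0$ is off the grid. The supervised optimum is $f^*(Y_A)=\mathbb E[X(x_0)\mid Y_A]$. The excess mean squared error of $f$ is
$$\mathcal E(f)=\mathbb E\big(f(Y_A)-f^*(Y_A)\big)^2.$$
Let $\mathcal F$ be a finite family of at least two measurable maps $\mathbb R^A\to[0,1]$, such as all networks of a given architecture with finite-precision weights. They need no blind spot and no equivariance. Given $N$ independent noisy images $Y^{(1)},\dots,Y^{(N)}$, put $\Delta=N^{-1}\log|\mathcal F|$.

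**Loss Function.** For a finitely supported filter $w$, define
$$\hat f\in\arg\min_{f\in\mathcal F}\ \sum_{i=1}^N\Big(f\big(Y^{(i)}_A\big)-\sum_nw_nY_n^{(i)}\Big)^2.\tag{3}$$

**Theorem 3.** *Assume (N1)–(N3) and let $0<\eta<1$. There are $a,C,\Delta_0>0$ with the following property. For $\Delta\le\Delta_0$ there is a filter $w$, supported in $\{|n|\le\log^2(1/\Delta)\}$ and depending only on $B,x_0,\eta,\Delta$, such that for all $0<\lambda<1$,*
$$(1-\lambda)\,\mathbb E\,\mathcal E(\hat f)\le\min_{f\in\mathcal F}\mathcal E(f)+\frac C\lambda\Delta^{1-\eta}+C\|\mu\|_{(a)}\Delta.\tag{4}$$
*Here $a$ depends only on $B$ and $\eta$. The constants $C$ and $\Delta_0$ depend in addition only on $A$, $x_0$, $r$, $\tau$, $\Gamma$ and a radius containing the supports of $\kappa$ and the $\nu_j$.*

With clean targets, the corresponding standard bound has remainder $C\Delta/\lambda$. Giving up clean data therefore costs an arbitrarily small part of the exponent. Combining Theorems 2 and 3 with (2) gives the following.

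**Corollary 1.** *Assume (N1)–(N3). Theorem 2 applies to any two models with Gaussian rolls of positive spread. For spread $s\in(0,1]$, the last term of (4) is at most $e^{C/s^2}\Delta$. In particular, it is at most $\Delta^{1-\eta}$ whenever $s\ge C'/\sqrt{\log(1/\Delta)}$.*

**Remark.** The target $\sum w_nY_n$ need not be close to $X(x_0)$ for any individual image. It works because it has almost the same correlation as $X(x_0)$ with every bounded function of the patch. The learner observes neither the roll angles nor their spread.

## 4. Sharpness

In this section $B>\sqrt2\pi$, so the disc of scene frequencies contains the whole frequency square of the grid. We take $\kappa=\delta_0$, $x_0=0$, and any fixed patch $A$ containing $0$. In both theorems the noise is additive, independent of the scene and independent across pixels.

**Theorem 4.** *Let $B>\sqrt2\pi$, and let $\omega$ be a weight that is not quasi-analytic. There are two models satisfying (N1)–(N3), both with $\|\mu\|_\omega<\infty$, which have the same law of $Y$ and different optimal denoisers $f^*$.*

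Theorems 2 and 4 together give an exact criterion. For instance, $\|\mu_l\|=O(e^{-|l|/\log|l|})$ is enough for identification, while $\|\mu_l\|=O(e^{-|l|/\log^2|l|})$ is not.

**Theorem 5.** *Let $B>\sqrt2\pi$. There is $c>0$ such that, for all large $N$ and all $0<s\le c/\sqrt{\log N}$, there are two models with a Gaussian roll of spread $s$ for which every learner using $N$ noisy images has*
$$\mathbb E\,\mathcal E(\hat f)\ge c(\log N)^{-8}$$
*in at least one of them. The models satisfy (N1)–(N3) with constants independent of $N$ and $s$.*

This holds even if the learner is told the two candidate optimal denoisers. For such a two-element family, Corollary 1 gives error $O(N^{-1+\eta})$ once $s\sqrt{\log N}$ exceeds a constant.

## 5. Conclusion

For bounded, band-limited scenes and noise satisfying (N1)–(N3), quasi-analytic dependence on orientation lets single noisy images determine the supervised problem. A Gaussian roll of order $1/\sqrt{\log N}$ gives nearly the supervised rate. Neither requirement can be weakened when $B>\sqrt2\pi$.

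These are statistical results. The filter is obtained by duality, the constants in our proofs are very large, and we report no experiments. The lower bounds use the freedom of the noise law to vary between pixels, and we do not settle the case where it is known to be the same everywhere.

# Supplementary Material

Unnumbered positive constants $c$ and $C$ may change from line to line.

## A. Proof of Theorem 1

Write $e_\theta=(\cos\theta,\sin\theta)$ and $\delta=1/(4B+4)$. All numbered constants in this section depend only on $B$.

**Lemma 1.** *There are $\theta_0$, $\gamma\in(0,1)$ and $D\ge1$ with the following property. If $|\theta-\theta_0|\le2\gamma$ and $\rho\ge D^2/\delta$, then some grid point $\rho'e_{\theta'}$ satisfies $|\rho'-\rho|\le\delta$ and $|\theta'-\theta|\le4D/\rho$.*

*Proof.* Choose $\theta_0$ with irrational tangent. The line $\mathbb Re_{\theta_0}^\perp$ is dense in $\mathbb R^2/\mathbb Z^2$. By compactness there is $D\ge1$ such that every segment $\{x+te_{\theta_0}^\perp:|t|\le D\}$ passes within $\delta/4$ of $\mathbb Z^2$.

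Put $\gamma=\delta/(8D)$. Then $\{\rho e_\theta+te_\theta^\perp:|t|\le D\}$ passes within $\delta/2$ of a grid point $n$. Hence $\big||n|-\rho\big|\le\delta/2+D^2/(2\rho)\le\delta$. The component of $n$ along $e_\theta$ is at least $\rho/2$, and its perpendicular component has size at most $2D$. This bounds the angle. ∎

Let $J=[\theta_0-\gamma,\theta_0+\gamma]$, $C_0=64D$ and $c_0=\gamma/(2eC_0)$.

**Lemma 2.** *There is $\rho_0$ such that, if $\rho\ge\rho_0$, $\theta\in J$ and $F\in\mathcal B_B$ has degree at most $\rho/C_0$, then*
$$|F(\rho e_\theta)|\le2\sup_{|n|\ge\rho/2}|F(n)|+e^{-c_0\rho}\|F\|.$$

*Proof.* Put $L=\rho/C_0$ and $K=\lfloor\gamma L/e\rfloor$. For large $\rho$ we have $K\ge c_0\rho$. On $\mathbb R^2$ define
$$H(u,v)=F(ue_v)\,\operatorname{sinc}^K\!\Big(\frac{u-\rho}K\Big)\operatorname{sinc}^K\!\Big(\frac{L(v-\theta)}K\Big).$$
This function has exponential type at most $B+1$ in $u$ and at most $2L$ in $v$. It tends to zero at infinity, so $|H|$ attains its maximum $M$ at some $(u_*,v_*)$. Also $|F(\rho e_\theta)|\le M$.

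If $|u_*-\rho|\ge eK$ or $|v_*-\theta|\ge eK/L$, then $M\le e^{-K}\|F\|$, which suffices.

Otherwise $u_*\ge3\rho/4$ and $|v_*-\theta_0|\le2\gamma$. Lemma 1 gives a grid point $n=u'e_{v'}$ with $|u'-u_*|\le\delta$, $|v'-v_*|\le8D/\rho$ and $|n|\ge\rho/2$. Applying (P2) in each variable,
$$M\le|F(n)|+M\Big((B+1)\delta+\frac{16DL}\rho\Big)=|F(n)|+\frac M2.\qquad∎$$

**Proof of (a).** Assume $\|F\|_\omega\le1$. The partial sum $\sum_{|l|\le\rho/C_0}F_l$ has norm at most $1$ and differs from $F$ by at most $e^{-\omega(\rho/C_0)}$. Applying Lemma 2 to it gives, for $\theta\in J$ and large $\rho$,
$$|F(\rho e_\theta)|\le3e^{-\omega(\rho/C_0)}+e^{-c_0\rho}\le4e^{-c\,\omega(\rho)}.$$
The last step uses $\omega(\rho)\le C_0\,\omega(\rho/C_0)$ and $\omega(\rho)\le\omega(1)\rho$.

Since $\omega$ is quasi-analytic, the logarithmic integral of the bounded function $t\mapsto F(te_\theta)$ is $-\infty$. By (P1) and (P3), this function vanishes identically. Thus $F$ vanishes on an open sector, and by analyticity it vanishes everywhere. ∎

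**Proof of (b).** Assume $\|F\|=1$. Apply (P4) on a circle where $|F|$ exceeds $1/2$ somewhere. This gives $\theta\in J$ and $\rho_*\ge0$ such that $b(t)=F(te_\theta)$ satisfies
$$|b(\rho_*)|\ge e^{-C_2L}.\tag{5}$$
Put
$$y=\max(C_0,4C_2/c_0)\,L,\qquad\Lambda=e^{8\pi(B+c_0)/c_0},\qquad y'=2\Lambda y.$$
Suppose, for a contradiction, that $\sup_{|n|>L}|F(n)|\le e^{-c_0y'}$. For large $L$, Lemma 2 gives
$$|b(t)|\le3e^{-c_0\min(t,y')}\le e^{-c_0\min(t,y')/2}\qquad(t\ge y).$$
The right side is at most $e^{-2C_2L}$, so (5) forces $\rho_*<y$.

Let $z$ be a nonreal point with $|z-\rho_*|=y$. Then $|t-z|\le2t$ for $t\ge2y$. Since $\log|b|\le0$ on $\mathbb R$, (P3) yields
$$\log|b(z)|\le|\operatorname{Im}z|\Big(B-\frac1\pi\int_{2y}^{y'}\frac{c_0t/2}{4t^2}\,dt\Big)=-c_0|\operatorname{Im}z|.$$
The function $\log|b|$ is subharmonic. Averaging over the circle gives
$$\log|b(\rho_*)|\le-\frac{2c_0y}\pi\le-\frac8\pi C_2L,$$
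which contradicts (5). Hence (b) holds with $C_1=c_0y'/L$, which depends only on $B$. ∎

## B. Proof of Theorem 2

For complex $\alpha$ and real $y$ we have $|\operatorname{Im}R_\alpha y|=|y|\sinh|\operatorname{Im}\alpha|$.

**Lemma 3.** *Let $Q(U)$ have the form of the right side of (1). Suppose that $\kappa$ and the $\nu_j$ are supported in $\{|y|\le r'\}$. Then $F(x)=\mathbb E[X(x)Q(U)]$ belongs to $\mathcal B_B$, and*
$$\|F\|_\omega\le C\|\mu\|_\omega$$
*for every weight $\omega$, with $C$ depending only on $B$, $r'$, $\Gamma$ and $\omega(1)$.*

*Proof.* The function $F$ is an average of uniformly bounded elements of $\mathcal B_B$, so it lies in $\mathcal B_B$. We may assume $\|\mu\|_\omega<\infty$. Then $\mu^\theta=\sum_je^{ij\theta}\mu_j$, because both sides are weakly continuous in $\theta$ and have the same Fourier coefficients.

Substitute $U=\pi_\alpha V$, where $V$ has law $\mu^{-\alpha}$. This gives
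$$F(R_\alpha x)=\sum_je^{-ij\alpha}\int q_{V,x}(\alpha)\,d\mu_j(V),$$
where
$$q_{V,x}(\alpha)=G\Big(\Big(\int V(R_{-\alpha}y)\,d\nu_i(y)\Big)_{i\le k}\Big)\int V(x-R_{-\alpha}y)\,d\kappa(y).$$
In this expression the rotation acts only on points with $|y|\le r'$, and not on $x$.

Put $b=\omega(1)+1$ and $m=\exp(Br'\sinh b)$. By (P1), the periodic entire function $q_{V,x}$ is bounded by $m\Gamma(m)$ on $\{|\operatorname{Im}\alpha|\le b\}$, uniformly in $V$ and $x$. Its $p$-th Fourier coefficient is therefore at most $m\Gamma(m)e^{-b|p|}$ in modulus. Consequently,
$$\|F_l\|\le m\Gamma(m)\sum_j\|\mu_j\|e^{-b|l+j|}.$$
Multiply by $e^{\omega(|l|)}\le e^{\omega(|j|)+\omega(1)|l+j|}$ and sum over $l$. The claim follows with $C=3m\Gamma(m)$. ∎

**Proof of Theorem 2.** Take $B$ and $r$ large enough for both models. Fix $A$, a measurable $f$ with $|f|\le1$, and $k\ge1$. Let $\Phi(x_1,\dots,x_k)$ be the difference between the two values of
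$$\mathbb E\big[f(Y_A)X(x_1)\cdots X(x_k)\big].$$
Each $X(x_j)$ is an integral of $U$ against a compactly supported probability measure. By (N3) and Lemma 3, $\Phi$ therefore lies in $\mathcal B_B$ and has finite $\|\cdot\|_\omega$ as a function of any one variable, the others being fixed.

Call a tuple of grid points *separated* if its members are more than $r$ from each other and from $A$. For such a tuple, (N1) and (N2) give
$$\mathbb E\Big[f(Y_A)\prod_jX(n_j)\Big]=\mathbb E\Big[f(Y_A)\prod_jY_{n_j}\Big].$$
The right side depends only on the law of $Y$, so $\Phi(n_1,\dots,n_k)=0$.

We claim that $\Phi(x_1,\dots,x_j,n_{j+1},\dots,n_k)=0$ for all $x_1,\dots,x_j\in\mathbb R^2$ and all separated $(n_{j+1},\dots,n_k)$. We have just proved this for $j=0$. If it holds for $j-1$, then the function of the $j$-th variable vanishes at all but finitely many grid points. Theorem 1(a) gives the claim for $j$.

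Thus $\Phi\equiv0$. Since $0\le X\le1$, the Weierstrass theorem shows that the models agree on $\mathbb E[f(Y_A)g(X(x_1),\dots,X(x_k))]$ for every continuous $g$. These expectations determine the joint law. ∎

## C. Proof of Theorem 3

**Lemma 4.** *There are $C_*\ge2$ and $L_*$, depending only on $B$, with the following property. For each integer $L\ge\max(L_*,|x_0|)$ there are real weights $w_n$, supported in $\{L<|n|\le3L^2\}$, such that $\sum|w_n|\le e^{C_*L}$ and*
$$\Big|F(x_0)-\sum_nw_nF(n)\Big|\le e^{(C_*-a)L}\|F\|_{(a)}\qquad(F\in\mathcal B_B,\ 0<a\le L).$$

*Proof.* Use Theorem 1(b) with bandwidth $B+1$. Consider the functions $H\in\mathcal B_{B+1}$ of degree at most $L$ that vanish at infinity. The functional $(H(n))_{|n|>L}\mapsto H(x_0)$ is well defined on a subspace of the null sequences, and its norm is at most $e^{C_1L}$. By the Hahn–Banach theorem,
$$H(x_0)=\sum_{|n|>L}v_nH(n),\qquad\sum|v_n|\le e^{C_1L}.$$
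The space of such $H$ is closed under conjugation, so we may take $v$ real.

The radial function $\chi(x)=\operatorname{sinc}^{L^2}(|x|/L^2)$ belongs to $\mathcal B_1$. It satisfies $\chi(x_0)\ge5/6$, and $|\chi(x)|\le e^{-L^2}$ for $|x|>3L^2$. Set $w_n=v_n\chi(n)/\chi(x_0)$ for $L<|n|\le3L^2$.

If $F$ has degree at most $L$, taking $H=F\chi$ bounds the error by $2e^{C_1L-L^2}\|F\|$. For general $F$, the harmonics with $|l|>L$ have total norm at most $e^{-aL}\|F\|_{(a)}$. They add at most $(1+2e^{C_1L})e^{-aL}\|F\|_{(a)}$ to the error. So $C_*=C_1+2$ suffices. ∎

**Choice of the filter.** Put
$$L=\Big\lfloor\frac{\eta\log(1/\Delta)}{2C_*}\Big\rfloor,\qquad a=C_*\Big(1+\frac2\eta\Big),\qquad W=e^{C_*L}\le\Delta^{-\eta/2}.$$
Choose $\Delta_0$ so small that $L$ exceeds $L_*$, $|x_0|$, $a$ and $r+\max_{n\in A}|n|$. Take $w$ from Lemma 4 and let $T=\sum w_nY_n$. The support of $w$ has radius at most $3L^2\le\log^2(1/\Delta)$, and it is more than $r$ from $A$.

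**Bias.** Let $|g|\le1$ and $F(x)=\mathbb E[X(x)g(Y_A)]$. By (N1) and (N2), $F(n)=\mathbb E[Y_ng(Y_A)]$ on the support of $w$. Condition (N3) and Lemmas 3 and 4 give
$$\big|\mathbb E[(T-X(x_0))\,g(Y_A)]\big|\le\beta:=C\|\mu\|_{(a)}\Delta.$$
For $f\in\mathcal F$, let $\ell_f=(f(Y_A)-T)^2-(f^*(Y_A)-T)^2$. Expanding the squares and taking $g=f-f^*$, we obtain
$$|\mathbb E\ell_f-\mathcal E(f)|\le2\beta.\tag{6}$$

**Fluctuations.** This step is the usual Bernstein argument for least squares. By (N1) and convexity, $\mathbb E[e^{|T|/(\tau W)}\mid U]\le2$. Since $T$ and $Y_A$ are independent given $U$, the same bound holds conditionally on $Y_A$. Also $|\ell_f|\le2|f-f^*|(1+|T|)$ and $|f-f^*|\le1$. With $S=5\tau W$, it follows that for $k\ge2$,
$$\mathbb E|\ell_f|^k\le6\,k!\,(2\tau W)^k\mathcal E(f)\le k!\,S^k\mathcal E(f).$$
Let $u=\lambda/(2S^2)$, so that $uS\le1/2$. Expanding the exponential and using (6),
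$$\log\mathbb Ee^{-u\ell_f}\le-u\,\mathbb E\ell_f+2u^2S^2\mathcal E(f)\le-u\big((1-\lambda)\mathcal E(f)-2\beta\big).$$
Let $\bar\ell_f$ be the average of $\ell_f$ over the $N$ images. By independence, the variable $\exp\big(Nu[(1-\lambda)\mathcal E(f)-2\beta-\bar\ell_f]\big)$ has mean at most $1$. Summing over $f$ and applying Jensen's inequality gives
$$\mathbb E\big[(1-\lambda)\mathcal E(\hat f)-2\beta-\bar\ell_{\hat f}\big]\le\frac\Delta u.$$
By (3) and (6), $\mathbb E\bar\ell_{\hat f}\le\min_f\mathcal E(f)+2\beta$. Therefore
$$(1-\lambda)\mathbb E\,\mathcal E(\hat f)\le\min_f\mathcal E(f)+4\beta+\frac{50\tau^2}\lambda\Delta^{1-\eta}.\qquad∎$$

## D. Proof of Theorem 4

### D.1. A scene that looks like noise at one pixel

Let $d=\min(1,B-\sqrt2\pi)$. Let $\chi\in\mathcal B_d$ be real and radial, with $\chi(0)=\|\chi\|=1$. Define
$$\varphi(x)=\operatorname{sinc}(\pi x_1)\operatorname{sinc}(\pi x_2)\,\chi(x).$$
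Then $\varphi\in\mathcal B_B$, $\|\varphi\|=1$ and $\varphi(n)=\mathbf 1_{n=0}$ on the grid. Since $\chi$ is radial, $|\varphi_l|\le|\chi|$. Shifting the contour in the definition of $\varphi_l$ by $\pm i$ and using (P1) gives $|\varphi_l(x)|\le e^{2B|x|-|l|}$. Hence
$$\|\varphi_l\|\le e^{-|l|/2}+\sup_{|x|\ge|l|/(4B)}|\chi(x)|.\tag{7}$$
Put $u_l=\varphi_l/\|\varphi_l\|$, with $u_l=0$ if $\varphi_l=0$. Then $\pi_\theta u_l=e^{-il\theta}u_l$.

### D.2. Hiding its orientation

Adding $\log(1+t)$ to $\omega$ keeps it non-quasi-analytic and strengthens the claim. We may therefore assume $e^{\omega(t)}\ge1+t$. Note also that $\omega(t)=o(t)$.

Take $\chi=\hat h$, with $h$ from (P5) and $k=24B$. By (7), $\|\varphi_l\|\le Ce^{-6\omega(|l|)}$. For $l\ge1$ put
$$\varepsilon_l=2l^2\|\varphi_l\|,\qquad t_l=l\varepsilon_le^{\omega(l)}\le Cl^{-2},\qquad t_*=\max(1,\sup_lt_l).$$
By (P5), choose a radial density $g$ on the unit disc of $\mathbb C$ with $|\hat g(y)|\le Ce^{-(6t_*+4)\omega(|y|)}$. Let $\zeta_1,\zeta_2,\dots$ be independent with density $g$, and set
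$$Z=\sum_{l\ge1}l^{-2}\operatorname{Re}(\zeta_lu_l).$$
Then $Z\in\mathcal B_B$, $\|Z\|\le2$, and the law of $Z$ is rotation invariant.

**Lemma 5.** *The laws of $Z+\varphi$ and $Z-\varphi$ have finite $\|\cdot\|_\omega$.*

*Proof.* The two signs are treated alike. We have
$$Z+\varphi=\varphi_0+\sum_{l\ge1}l^{-2}\operatorname{Re}\big((\zeta_l+\varepsilon_l)u_l\big).$$
So the law of $\pi_\theta(Z+\varphi)$ is the image, under a map that does not depend on $\theta$, of
$$\Pi(\theta)=\bigotimes_{l\ge1}g(z-\varepsilon_le^{-il\theta})\,dz.$$
For a periodic function $p$ with scalar or measure values, let $|p|_\omega=\sum_je^{\omega(|j|)}\|\hat p(j)\|$. This norm is submultiplicative for products and tensor products, and taking image measures does not increase it. It suffices to show that $|\Pi|_\omega<\infty$.

We first show that for real $t$ and $\alpha$,
$$\big|e^{it\cos(l\theta+\alpha)}\big|_\omega\le4\exp\big(6\,\omega(|t|\,l\,e^{\omega(l)})\big).\tag{8}$$
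Only frequencies $kl$ occur. The corresponding coefficient has the modulus of the Bessel function $J_k(t)$, which is at most $\min\{1,(|t|/2)^{|k|}/|k|!\}$. Put $v=|t|e^{\omega(l)}$. For $|k|>3v$, the weighted coefficient is at most $(v/2)^{|k|}/|k|!\le2^{-|k|}$. The remaining terms contribute at most $(1+6v)e^{\omega(3vl)}\le2e^{6\omega(vl)}$. This proves (8).

By Fourier inversion,
$$g(z-\varepsilon_le^{-il\theta})-g(z)=\frac1{4\pi^2}\int\hat g(y)e^{iy\cdot z}\Big(e^{-i\varepsilon_l|y|\cos(l\theta+\arg y)}-1\Big)dy.$$
Write the last factor as the integral over $0\le t\le\varepsilon_l|y|$ of $\partial_te^{-it\cos(l\theta+\arg y)}$. The cosine has norm $e^{\omega(l)}$, so by (8) this factor has norm at most $4t_l|y|e^{6t_*\omega(|y|)}$. For each $z$, the left side therefore has norm at most
$$Ct_l\int_{\mathbb R^2}|y|(1+|y|)^{-4}dy\le Ct_l.$$
It vanishes for $z$ outside a fixed disc, so its norm as a measure-valued function is also at most $Ct_l$.

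Let $\Pi_m$ be the product in which only the first $m$ factors are shifted. Then
$$|\Pi_m-\Pi_{m-1}|_\omega\le Ct_m\prod_{l<m}(1+Ct_l),$$
which is summable in $m$. Thus $\Pi_m$ converges in $|\cdot|_\omega$. Its limit agrees with $\Pi$ on cylinder sets, so it equals $\Pi$. ∎

### D.3. The two models

Let $\sigma$ be a fair random sign and let $(\xi_n)$ be standard white Gaussian noise, with $Z,\sigma,\xi$ independent. Define
$$Y_n=\tfrac12+\tfrac18Z(n)+\tfrac18\sigma\mathbf 1_{n=0}+\xi_n.$$
In the first model, the scene is $\frac12+\frac18Z$ and the noise is $\frac18\sigma\mathbf 1_{n=0}+\xi_n$. In the second, the scene is $\frac12+\frac18(Z+\sigma\varphi)$ and the noise is $\xi_n$.

Both scenes take values in $[0,1]$, and both models satisfy (N1)–(N3). The first scene law is invariant, and the second has finite $\|\cdot\|_\omega$ by Lemma 5. The optimal denoisers differ by $\frac18\mathbb E[\sigma\mid Y_A]$. This is not almost surely zero, because $\mathbb E[\sigma Y_0]=\frac18$. ∎

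## E. Proof of Theorem 5

We use Le Cam's two-point method. A Gaussian roll of a given spread is also a Gaussian roll of every smaller spread. It therefore suffices to prove the lower bound $cs^{16}$ for all small $s$ and all $N\le e^{c/s^2}$.

**Step 1: truncating $\varphi$.** Put $c_1=d^2/(96B^2)$ and $K=\lfloor c_1/(2s^2)\rfloor$. Use Sec. D.1 with $\chi(x)=\operatorname{sinc}^K(d|x|/K)$. Since $|\operatorname{sinc}u|\le e^{-\min(u^2,1)/6}$, (7) gives $\|\varphi_l\|\le2e^{-c_1l^2/K}$ for $|l|\le K$. Hence
$$\sum_{|l|\le K}e^{s^2l^2}\|\varphi_l\|\le C\sqrt K.\tag{9}$$

Let $\psi=\sum_{|l|\le K}\varphi_l$. It is real, and $\psi(0)=1$. The pointwise bounds of Sec. D.1 give $|\varphi-\psi|\le Ce^{-K/2}$ on $\{|x|\le K/(4B)\}$, and $|\varphi-\psi|\le(2K+2)|\chi|$ everywhere. So $\|\varphi-\psi\|\le e^{-cK}$ for large $K$. Since $\sum_n|\chi(n)|\le CK^2$, we obtain
$$\sum_n|\psi(n)-\mathbf 1_{n=0}|^2\le e^{-cK}.\tag{10}$$

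**Step 2: two scene laws.** Let $\mathcal H$ be the real span of $u_0$ and of the nonzero functions $\operatorname{Re}u_l$ and $\operatorname{Im}u_l$ for $1\le l\le K$. Declare these functions orthonormal, and write $|z|$ for the resulting norm. Rotations act orthogonally on $\mathcal H$. Moreover $\dim\mathcal H\le3K$ and $\|z\|\le\sqrt{3K}\,|z|$. Every element of $\mathcal H$ is square summable on the grid.

Let $\mathcal G$ be the standard Gaussian measure on $\mathcal H$. For a symmetric operator $M$, define the signed measure
$$\mathcal G_M=\big(1+\langle Mz,z\rangle-\operatorname{tr}M\big)\mathcal G.$$
With $\varepsilon=c_2K^{-2}$, set
$$\mathcal G_-=\mathcal G,\qquad\mathcal G_+=\mathcal G_{\varepsilon\psi\otimes\psi},\qquad M_0=\varepsilon\sum_{|l|,|m|\le K}e^{s^2(l+m)^2/2}\,\varphi_l\otimes\varphi_m.$$
The tensor $M_0$ is real and symmetric. By (9) and $(l+m)^2/2\le l^2+m^2$, its trace norm is at most $C\varepsilon K$. Likewise $\varepsilon|\psi|^2\le C\varepsilon K$. For a small constant $c_2$, it follows that $\mathcal G_+$ is a probability measure and that $\mathcal G_{M_0}$ is positive on the ball $\Omega=\{|z|^2\le16K\}$.

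A Gaussian roll of spread $s$ multiplies $\varphi_l\otimes\varphi_m$ by $e^{-s^2(l+m)^2/2}$, so it maps $\mathcal G_{M_0}$ to $\mathcal G_+$. Since $\Omega$ is rotation invariant, $\mathcal G_+(\cdot\mid\Omega)$ is the Gaussian roll of the probability measure $\mathcal G_{M_0}(\cdot\mid\Omega)$. The invariant law $\mathcal G_-(\cdot\mid\Omega)$ is its own roll. The Gaussian tail bound gives $\mathcal G_\pm(\Omega^c)\le e^{-cK}$.

In model $\pm$, draw $z$ from $\mathcal G_\pm(\cdot\mid\Omega)$ and let
$$U=\frac12+\frac z{16K}.$$
This scene takes values in $[0,1]$.

**Step 3: nearly equal noisy laws.** In model $+$, add standard white Gaussian noise $\xi$. In model $-$, do the same, except that the noise density at pixel $0$ is multiplied by $1+\vartheta(\xi_0^2-1)$, where
$$\vartheta=\frac\varepsilon{(16K)^2}=cK^{-4}.$$
The result is again a centered probability density. It is a Gaussian density times a quadratic with bounded coefficients, so (N1)–(N3) hold with uniform constants.

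First omit the conditioning on $\Omega$. Let $P_z$ be the law of $U|_{\mathbb Z^2}+\xi$ for fixed $z$. For $v\in\ell^2(\mathbb Z^2)$, its second derivative under a shift in direction $v$ is
$$D_v^2P_z=\big(\langle v,\xi\rangle^2-|v|_2^2\big)P_z.$$
By the Cauchy–Schwarz inequality,
$$\|D_v^2P_z-D_{v'}^2P_z\|\le2\,|v-v'|_2\,|v+v'|_2.$$
Gaussian integration by parts in $z$ shows that the noisy law in model $+$ is $\int(P_z+\vartheta D_v^2P_z)\,d\mathcal G$ with $v=\psi|_{\mathbb Z^2}$. By construction, the noisy law in model $-$ is the same expression with $v=\mathbf 1_{n=0}$. By (10), these laws differ by at most $e^{-cK}$.

Conditioning on $\Omega$ changes each law by an exponentially small amount. The actual noisy laws $P_\pm$ thus satisfy
$$\|P_+-P_-\|\le e^{-c_3K}.\tag{11}$$

**Step 4: different denoisers.** Without conditioning, integration by parts and $\psi(0)=1$ show that
$$\mathbb E\big[(U(0)-\tfrac12)(Y_0-\tfrac12)\big]=\frac{\mathbb E\,z(0)^2}{(16K)^2}$$
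is larger in model $+$ than in model $-$ by exactly $2\vartheta$. Conditioning changes this difference by at most $e^{-cK}$. The optimal denoisers $f_\pm$, which take values in $[0,1]$, therefore satisfy
$$\int(f_+-\tfrac12)(y_0-\tfrac12)\,dP_+-\int(f_--\tfrac12)(y_0-\tfrac12)\,dP_-\ge\vartheta.$$
The second moments of $Y_0$ are bounded. By (11) and Cauchy–Schwarz, replacing $P_-$ by $P_+$ costs at most $Ce^{-c_3K/2}$. A second application of Cauchy–Schwarz gives
$$\int(f_+-f_-)^2dP_+\ge cK^{-8}.$$

Clipping to $[0,1]$ does not increase the excess risk, so we may assume that the learner outputs a $[0,1]$-valued map. For every such $f$, (11) gives
$$\mathcal E_+(f)+\mathcal E_-(f)\ge\tfrac12\int(f_+-f_-)^2dP_+-e^{-c_3K}\ge cK^{-8}.$$
The laws of the two training sets differ by at most $Ne^{-c_3K}$. Hence
$$\mathbb E_+\mathcal E_+(\hat f)+\mathbb E_-\mathcal E_-(\hat f)\ge cK^{-8}-Ne^{-c_3K}.$$
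For $N\le e^{c_3K/2}$ and large $K$, the right side is at least $cK^{-8}$. Since $K$ is of order $s^{-2}$, the theorem follows. ∎
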